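\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\newtheorem{fact}{Fact}
\theoremstyle{definition}
\newtheorem{rem}{Remark}
\newtheorem{algo}{Algorithm}

\DeclareMathOperator{\dom}{dom}
\DeclareMathOperator{\conv}{conv}
\newcommand{\prox}{\mathrm{Prox}}
\newcommand{\R}{\mathbb R}
\newcommand{\cS}{\mathcal S}
\newcommand{\cL}{\mathcal L}
\newcommand{\cO}{\mathcal O}
\newcommand{\D}{\Delta}
\newcommand{\lr}[1]{\langle #1\rangle}

\title{First-order primal-dual algorithm without correction:\\ the exact range of parameters for predicted step sizes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the primal-dual algorithm with extrapolation parameter $\delta$ whose step size is predicted as $\alpha$ times an inverse local Lipschitz estimate of the linear operator. Chang and Liu treated $\delta>(\sqrt5-1)/2$ and $\alpha^2<1/\delta$, using a correcting linesearch when $\delta<1$. We show that no correction is needed, and that the algorithm converges on every convex problem with a saddle point if and only if $\alpha^2\le4\delta$ and $\alpha^2<4/(1+2\delta)$. In this range the whole sequence converges, weakly in Hilbert spaces, and the ergodic rate is $\cO(1/N)$, also when the step sizes may increase by summable amounts. Outside it we construct periodic orbits in finite dimension. For $\delta\le2/5$ the threshold lies strictly below the bound known for constant step sizes, so a local estimate cannot replace the operator norm with the same constant.
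\end{abstract}

\section{Introduction}

Let $X$ and $Y$ be real Hilbert spaces. We consider the problem
\begin{equation}\label{primal}
\min_{x\in X}\ f(Kx)+g(x),
\end{equation}
with the following data:
\begin{itemize}
\item a bounded linear operator $K:X\to Y$, with adjoint $K^*$ and norm $L=\|K\|$;
\item proper, convex, lower semicontinuous (l.s.c.) functions $f:Y\to\,]-\infty,+\infty]$ and $g:X\to\,]-\infty,+\infty]$.
\end{itemize}
In terms of the conjugate $f^*$ of $f$, its saddle point form is
\begin{equation}\label{saddle}
\min_{x\in X}\max_{y\in Y}\ \cL(x,y):=g(x)+\lr{Kx,y}-f^*(y).
\end{equation}

A standard method for \eqref{saddle} is the primal-dual algorithm (PDA) of Chambolle and Pock \cite{CP},
\begin{equation}\label{pda}
\left.\begin{aligned}
x_{n+1}&=\prox_{\tau g}(x_n-\tau K^*y_n),\\
z_{n+1}&=x_{n+1}+\delta(x_{n+1}-x_n),\\
y_{n+1}&=\prox_{\sigma f^*}(y_n+\sigma Kz_{n+1}).
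\end{aligned}\right\}
\end{equation}
For $\delta=1$, the original condition $\tau\sigma L^2<1$ was later relaxed to $\tau\sigma L^2<4/3$; see \cite{LY}. Banert, Upadhyaya and Giselsson \cite{BUG} proved weak convergence for $\delta>1/2$ and $\tau\sigma L^2<4/(1+2\delta)$, and showed that this bound is tight. Upadhyaya \cite{U} proved weak convergence for
\begin{equation}\label{upad}
0<\delta\le\frac12,\qquad \tau\sigma L^2<\frac{4\delta(2-\delta)}{1-2\delta+9\delta^2-4\delta^3}.
\end{equation}
Small values of $\delta$ are also allowed in the relaxed scheme of \cite{NAG}. All these results concern constant step sizes chosen from $L$.

There are several ways to avoid $L$. One can run a linesearch \cite{MP,CYZ,LTSP}, or pass to a different iteration built on convex combinations of past iterates \cite{LL,STV,CDY}. Chang and Liu \cite{CL} kept the iteration \eqref{pda}, took $\tau=\lambda_n$ and $\sigma=\beta\lambda_{n+1}$, and predicted each step size from the last dual increment, so that
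\begin{equation}\label{local}
\sqrt\beta\,\lambda_{n+1}\|K^*y_n-K^*y_{n-1}\|\le\alpha\|y_n-y_{n-1}\|,\qquad n\ge1.
\end{equation}
Their main theorem assumes finite dimension, $\delta>(\sqrt5-1)/2$ and $\alpha<1/\sqrt\delta$. For $\delta<1$ it uses a backtracking correction of the primal step, and for convergence of the whole sequence it requires $g$ to be continuous on its domain. They asked whether the correction can be dropped, and whether some, possibly larger, $\alpha$ is admissible when $0<\delta\le(\sqrt5-1)/2$.

The theory for constant step sizes does not answer these questions. Condition \eqref{local} tests $K^*$ on one vector per iteration, and $\beta\lambda_n^2L^2$ may stay arbitrarily large. The proofs in \cite{BUG,U} apply the norm bound to other vectors, both to make their Lyapunov functions decrease and to make them nonnegative.

\medskip\noindent\textbf{Contributions.} We determine all pairs $(\delta,\alpha)$ for which the predicted step sizes guarantee convergence. They are given by
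\begin{equation}\label{range}
\boxed{\ 0<\delta<\tfrac12,\quad 0<\alpha\le2\sqrt\delta\qquad\text{or}\qquad \delta\ge\tfrac12,\quad 0<\alpha<\frac{2}{\sqrt{1+2\delta}}.\ }
\end{equation}
\begin{itemize}
\item Under \eqref{range} the whole sequence converges weakly to a saddle point, with no correction and no continuity assumption (Theorem~\ref{thm1}). This answers both questions of \cite{CL}. The bound on $\alpha$ is strictly larger than $1/\sqrt\delta$ for every $\delta$ allowed there, and its supremum is $\sqrt2$ instead of about $1.272$.
\item The primal-dual gap of the averaged iterates is $\cO(1/N)$, uniformly over bounded sets of test points (Theorem~\ref{thm2}). This includes nonmonotone step sizes, for which \cite{CL} left the rate open.
\item For every other pair $(\delta,\alpha)$ of positive numbers there is a finite-dimensional problem on which the algorithm cycles, with or without correction (Theorem~\ref{thm3}).
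\end{itemize}
For $\delta>1/2$, the number $4/(1+2\delta)$ and the example showing its tightness are those of \cite{BUG}. What is new in that case is that the local test \eqref{local} suffices. The threshold $\alpha^2=4\delta$ for $\delta<1/2$ appears to be new altogether.

Section~\ref{sec_pre} collects some elementary facts. Section~\ref{sec_alg} states the algorithm and proves its convergence and rate. Section~\ref{sec_sharp} contains the counterexamples, and Section~\ref{sec_con} concludes.

\section{Preliminaries}\label{sec_pre}

For a sequence $\{s_n\}$ we write $\D s_n=s_n-s_{n-1}$. We often use the identity
\begin{equation}\label{id}
2\lr{\D s_n,s_n}=\|s_n\|^2-\|s_{n-1}\|^2+\|\D s_n\|^2.
\end{equation}

\begin{fact}[\cite{BC}]\label{f_prox}
Let $h$ be proper, convex and l.s.c., and let $\lambda>0$. Then $p=\prox_{\lambda h}(x)$ if and only if $(x-p)/\lambda\in\partial h(p)$.
\end{fact}

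\begin{fact}\label{f_seq}
Let $\{V_n\}$ be bounded below and satisfy $V_n+b_n\le V_{n-1}+c_n$, where $b_n,c_n\ge0$ and $\sum c_n<\infty$. Then $\{V_n\}$ converges and $\sum b_n<\infty$.
\end{fact}

\begin{fact}\label{f_diff}
If $\{s_n\}$ is bounded and $\D s_{n+1}-\D s_n\to0$, then $\D s_n\to0$.
\end{fact}
Indeed, for fixed $k$ we have $s_{n+k}-s_n-k\D s_n\to0$. Hence $\limsup\|\D s_n\|\le2\sup_j\|s_j\|/k$ for every $k\geq 1$.

\begin{fact}[Opial; {\cite[Lemma 2.47]{BC}}]\label{f_opial}
Let $\cS$ be a nonempty subset of a Hilbert space. If $\|s_n-s\|$ converges for each $s\in\cS$, and every weak sequential cluster point of $\{s_n\}$ lies in $\cS$, then $\{s_n\}$ converges weakly to a point of $\cS$.
\end{fact}

Throughout, the set $\cS$ of saddle points of \eqref{saddle} is assumed to be nonempty. Given a \emph{reference point} $(\bar x,\bar y)\in\dom g\times\dom f^*$, put
\begin{align*}
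P(x)&=g(x)-g(\bar x)+\lr{K^*\bar y,x-\bar x},\\
D(y)&=f^*(y)-f^*(\bar y)-\lr{K\bar x,y-\bar y}.
\end{align*}
These functions are convex and l.s.c., $P(\bar x)=D(\bar y)=0$, and
\begin{equation}\label{gap}
P(x)+D(y)=\cL(x,\bar y)-\cL(\bar x,y).
\end{equation}
If $(\bar x,\bar y)\in\cS$, then $P$ and $D$ are nonnegative.

\section{Primal-Dual Algorithm without Correction}\label{sec_alg}

\medskip\hrule
\begin{algo}[PDA with predicted step sizes for \eqref{saddle}]\label{algo1}\leavevmode
\begin{description}
\item[Step 0.] Choose $\delta,\alpha,\beta>0$, $x_0\in X$, $y_0\in Y$, $\lambda_0=\lambda_1>0$, and numbers $\phi_n\ge1$ with $\sum_n(\phi_n-1)<\infty$. Let $n=0$.
\item[Step 1.] Compute
\begin{align*}
x_{n+1}&=\prox_{\lambda_ng}(x_n-\lambda_nK^*y_n),\\
z_{n+1}&=x_{n+1}+\delta(x_{n+1}-x_n),\\
y_{n+1}&=\prox_{\beta\lambda_{n+1}f^*}(y_n+\beta\lambda_{n+1}Kz_{n+1}).
\end{align*}
\item[Step 2.] Set
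\begin{equation}\label{rule}
\lambda_{n+2}=\min\left\{\frac{\alpha\|y_{n+1}-y_n\|}{\sqrt\beta\,\|K^*y_{n+1}-K^*y_n\|},\ \phi_n\lambda_{n+1}\right\},
\end{equation}
where a fraction with zero denominator is read as $+\infty$.
\item[Step 3.] Increase $n$ by one and go to Step 1.
\end{description}
\end{algo}
\hrule\medskip

\begin{rem}
With $\phi_n\equiv1$ this is Algorithm 1 of \cite{CL} with its correction step deleted. (The dual step is printed there with $\prox_{\lambda_{n+1}f^*}$, but the analysis uses $\prox_{\beta\lambda_{n+1}f^*}$, as we do.) Factors $\phi_n>1$ for finitely many $n$ are considered in \cite[Section 3.3]{CL}. Summable increases are a known device for variational inequalities; see \cite{LiuYang}.
\end{rem}

\begin{lem}\label{lem_step}
The step sizes of Algorithm~\ref{algo1} satisfy \eqref{local} and
\begin{equation}\label{bv}
\inf_n\lambda_n>0,\qquad\sum_n|\lambda_{n+1}-\lambda_n|<\infty.
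\end{equation}
\end{lem}
\begin{proof}
Inequality \eqref{local} is immediate from \eqref{rule}. By induction,
\[
\min\{\lambda_0,\alpha/(\sqrt\beta L)\}\le\lambda_n\le\Lambda:=\lambda_0\prod_k\phi_k<\infty.
\]
The increases of $\{\lambda_n\}$ add up to at most $\Lambda\sum_k(\phi_k-1)$. Since $\lambda_n>0$, the decreases have a finite sum as well.
\end{proof}

The rest of this section uses only Step 1, \eqref{local} and \eqref{bv}. It therefore applies to any other rule with these two properties.

\subsection{Convergence Analysis}\label{sec_conv}

By \eqref{bv}, $\lambda_n\to\lambda>0$. Replace
\begin{equation}\label{scale}
y_n,\ K,\ g,\ f^*,\ \lambda_n\qquad\text{by}\qquad y_n/\sqrt\beta,\ \ \lambda\sqrt\beta K,\ \ \lambda g,\ \ \lambda f^*(\sqrt\beta\,\cdot),\ \ \lambda_n/\lambda .
\end{equation}
This turns Step 1 and \eqref{local} into the same relations with $\beta=1$, and multiplies $\cL$ by $\lambda$. So in all proofs of this section we assume that
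\[
\beta=1,\qquad\lambda_n\to1.
\]

Fix a reference point, for the moment not necessarily in $\cS$, and put
\[
u_n=x_n-\bar x,\qquad v_n=y_n-\bar y,\qquad w_n=K^*v_n.
\]
By Fact~\ref{f_prox}, for $n\ge1$,
\begin{equation}\label{sub}
\xi_n:=-\frac{\D x_n}{\lambda_{n-1}}-w_{n-1}\in\partial P(x_n),\qquad
\eta_n:=-\frac{\D y_n}{\lambda_n}+K(u_n+\delta\D x_n)\in\partial D(y_n).
\end{equation}
In particular,
\begin{equation}\label{q}
P(x_n)\le\lr{\xi_n,u_n},\qquad q_n:=\lr{\eta_n,v_n}-D(y_n)\ge0.
\end{equation}
For $\delta<1/2$ we need two moving averages. They start from $p_1=\D y_1/\lambda_1-\delta K\D x_1$ and $E_1=q_1$, and are defined by
\begin{equation}\label{avg}
(1+\delta)p_n=\delta p_{n-1}+\frac{\D y_n}{\lambda_n},\qquad(1+\delta)E_n=\delta E_{n-1}+q_n,\qquad n\ge2.
\end{equation}
Thus $E_n\ge0$ is a convex combination of $q_1,\dots,q_n$, and $p_n$ is a convex combination of $p_1$ and the vectors $\D y_k/\lambda_k$, $2\le k\le n$.

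The variation of the step sizes produces error terms, which we measure by
\[
\varepsilon_n=|\lambda_n-\lambda_{n-1}|+|\lambda_{n+1}-\lambda_n|,\qquad
M_n=1+\|u_0\|^2+\max_{0\le k\le n}\big(\|u_{k+1}\|^2+\|v_k\|^2\big).
\]
Note that $\sum\varepsilon_n<\infty$ and that $M_n$ is nondecreasing. The vectors $u_{k+1},\D x_{k+1},v_k,\D y_k,w_k,p_k$ with $k\le n$ have norm $\cO(\sqrt{M_n})$. Hence, in the coefficient of an inner product of such vectors,
\begin{itemize}
\item replacing $\lambda_{n\pm1}$ by $\lambda_n$ costs $\cO(\varepsilon_nM_n)$;
\item replacing $\lambda_n$ or $\lambda_{n\pm1}$ by $1$ costs $o(1)M_n$ as $n\to\infty$.
\end{itemize}
The implied constants may depend on $K$, $\delta$, $\alpha$, $p_1$ and the sequence of step sizes, but not on $n$ or on the reference point.

The first estimate concerns the primal step and does not involve $\delta$. It combines two subgradient inequalities as in \cite{MP,CL}, but with the weight $1/2$ that appears in \cite{BUG}.

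\begin{lem}\label{lem_primal}
Define $e_n=\D x_{n+1}-\D x_n+\lambda_n\D w_n$ and
\[
F_n=\frac{\|u_{n+1}\|^2}{2\lambda_n}+\frac{\|\D x_{n+1}\|^2}{4\lambda_n}+\frac12\lr{w_n,\D x_{n+1}}+\frac12P(x_{n+1}).
\]
Then, for $n\ge1$,
\begin{gather}
F_n-F_{n-1}+P(x_n)+\frac{\|e_n\|^2}{4\lambda_n}\le\frac{\lambda_n}4\|\D w_n\|^2-\lr{u_n+\tfrac12\D x_n,w_n}+\cO(\varepsilon_nM_n),\label{Fdesc}\\
4F_n\ge2\|u_{n+1}\|^2-\|\D x_{n+1}\|^2+2\lr{e_n,\D x_{n+1}}+2P(x_n)-o(1)M_n.\label{Flow}
\end{gather}
\end{lem}
\begin{proof}
Write $a=\D x_n$ and $a_+=\D x_{n+1}$. By \eqref{sub},
\begin{equation}\label{fwd}
P(x_n)-P(x_{n+1})\le-\lr{\xi_n,a_+}=\frac{\lr{a,a_+}}{\lambda_{n-1}}+\lr{w_{n-1},a_+}.
\end{equation}
Add one half of \eqref{fwd} to $P(x_{n+1})\le\lr{\xi_{n+1},u_{n+1}}$. This gives
\[
\frac{P(x_n)+P(x_{n+1})}2\le\frac{-\lr{a_+,u_{n+1}}+\frac12\lr{a,a_+}}{\lambda_n}-\lr{w_n,u_{n+1}}+\frac12\lr{w_{n-1},a_+}+\cO(\varepsilon_nM_n).
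\]
Inequality \eqref{Fdesc} now follows from the three identities
\begin{align*}
-\lr{a_+,u_{n+1}}+\tfrac12\lr{a,a_+}&=-\tfrac12\big(\|u_{n+1}\|^2-\|u_n\|^2\big)-\tfrac14\big(\|a_+\|^2-\|a\|^2\big)-\tfrac14\|a_+-a\|^2,\\
-\lr{w_n,u_{n+1}}+\tfrac12\lr{w_{n-1},a_+}&=-\lr{w_n,u_n+\tfrac12a}-\tfrac12\big(\lr{w_n,a_+}-\lr{w_{n-1},a}\big)-\tfrac12\lr{\D w_n,a_+-a},\\
\frac{\|a_+-a\|^2}{4\lambda_n}+\tfrac12\lr{\D w_n,a_+-a}&=\frac{\|e_n\|^2}{4\lambda_n}-\frac{\lambda_n}4\|\D w_n\|^2.
\end{align*}
Next, use \eqref{fwd} to bound $P(x_{n+1})$ from below in the definition of $F_n$:
\[
4F_n\ge2\|u_{n+1}\|^2+\|a_+\|^2+2\lr{\D w_n-a,a_+}+2P(x_n)-o(1)M_n.
\]
Since $\lambda_n\D w_n-a=e_n-a_+$, this is \eqref{Flow}.
\end{proof}

The next estimate cancels the first two terms on the right of \eqref{Fdesc}. To do so it must convert the extrapolation parameter from $\delta$ to $1/2$. For $\delta\ge1/2$ we use a further primal inequality with weight $\delta-1/2$, as in \cite{BUG}. For $\delta<1/2$ we use an exponentially weighted average of all past dual subgradient inequalities. Such averages are multipliers of Zames--Falb type \cite{ZF,LRP}.

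\begin{lem}\label{lem_dual}
Assume \eqref{range} and let $\kappa=|\delta-\frac12|$. If $\delta\ge1/2$, define
\[
H_n=\frac{\|v_n\|^2}{2\lambda_n}+\kappa P(x_n),\qquad R_n=\frac{4-(1+2\delta)\alpha^2}{8\lambda_n}\|\D y_n\|^2.
\]
If $\delta<1/2$, define
\[
H_n=\frac{\|v_n\|^2}{2\lambda_n}+\kappa\lr{p_n,v_n}+\frac{\kappa(1+\delta)\lambda_n}2\|p_n\|^2+\kappa E_n,\qquad
R_n=\frac{\kappa(1+\delta)(1+2\delta)\lambda_n}2\|\D p_n\|^2.
\]
Then, for $n\ge2$, we have $R_n\ge0$ and
\begin{equation}\label{Hdesc}
H_n-H_{n-1}+\lr{\eta_n,v_n}+R_n\le\lr{u_n+\tfrac12\D x_n,w_n}-\frac{\lambda_n}4\|\D w_n\|^2+\cO(\varepsilon_nM_n).
\end{equation}
If $(\bar x,\bar y)\in\cS$, then also
\begin{equation}\label{Hlow}
4H_n\ge\alpha^2\|v_n\|^2/\lambda_n.
\end{equation}
\end{lem}
\begin{proof}
By \eqref{sub} and \eqref{id},
\begin{equation}\label{etav}
\lr{\eta_n,v_n}=\lr{u_n+\delta\D x_n,w_n}-\frac{\|v_n\|^2-\|v_{n-1}\|^2}{2\lambda_n}-\frac{\|\D y_n\|^2}{2\lambda_n}.
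\end{equation}
By \eqref{local},
\begin{equation}\label{loc2}
\lambda_n\|\D w_n\|^2\le\alpha^2\|\D y_n\|^2/\lambda_n+\cO(\varepsilon_nM_n).
\end{equation}

\emph{Case $\delta\ge1/2$.} From \eqref{sub} and Young's inequality,
\begin{align*}
P(x_n)-P(x_{n-1})\le\lr{\xi_n,\D x_n}&=-\lr{w_n,\D x_n}+\lr{\D w_n,\D x_n}-\frac{\|\D x_n\|^2}{\lambda_{n-1}}\\
&\le-\lr{w_n,\D x_n}+\frac{\lambda_{n-1}}4\|\D w_n\|^2.
\end{align*}
Multiply by $\kappa=\delta-\frac12$ and add \eqref{etav}:
\[
H_n-H_{n-1}+\lr{\eta_n,v_n}\le\lr{u_n+\tfrac12\D x_n,w_n}+\frac{\kappa\lambda_n}4\|\D w_n\|^2-\frac{\|\D y_n\|^2}{2\lambda_n}+\cO(\varepsilon_nM_n).
\]
Adding \eqref{loc2} with weight $(1+\kappa)/4=(1+2\delta)/8$ yields \eqref{Hdesc}. The bound \eqref{Hlow} follows from $P\ge0$ and $\alpha^2\le2$.

\emph{Case $\delta<1/2$.} Put $\tilde\eta_n=Ku_n-p_n$. By \eqref{sub} and \eqref{avg}, $\tilde\eta_1=\eta_1$ and $(1+\delta)\tilde\eta_n=\delta\tilde\eta_{n-1}+\eta_n$. So the affine function $y\mapsto\lr{\tilde\eta_n,y-\bar y}-E_n$ is a convex combination of the functions
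\[
y\mapsto\lr{\eta_k,y-\bar y}-q_k=D(y_k)+\lr{\eta_k,y-y_k},\qquad1\le k\le n,
\]
and is therefore a minorant of $D$. Evaluating the minorant of index $n-1$ at $y_n$ gives
\[
\lr{\tilde\eta_{n-1},v_n}-E_{n-1}\le D(y_n)=\lr{\eta_n,v_n}-q_n.
\]
Since $q_n-E_{n-1}=(1+\delta)\D E_n$ and $\eta_n-\tilde\eta_{n-1}=(1+\delta)\D\tilde\eta_n$, this says that
\begin{equation}\label{ZF}
\D E_n\le\lr{\D\tilde\eta_n,v_n}=\lr{\D x_n,w_n}-\lr{\D p_n,v_n}.
\end{equation}
Let $b=\D y_n/\lambda_n$. By \eqref{avg}, $b=p_n+\delta\D p_n$ and $b-p_{n-1}=(1+\delta)\D p_n$. Hence
\begin{align*}
\lr{\D p_n,v_n}&=\lr{p_n,v_n}-\lr{p_{n-1},v_{n-1}}-\lambda_n\lr{p_{n-1},b},\\
-\lr{p_{n-1},b}&=-\|b\|^2+(1+\delta)\lr{\D p_n,b}\\
&=-\|b\|^2+\frac{1+\delta}2\Big(\|p_n\|^2-\|p_{n-1}\|^2+(1+2\delta)\|\D p_n\|^2\Big).
\end{align*}
Insert these identities into \eqref{ZF}, multiply by $\kappa=\frac12-\delta$, and add \eqref{etav}:
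\[
H_n-H_{n-1}+\lr{\eta_n,v_n}+R_n\le\lr{u_n+\tfrac12\D x_n,w_n}-\frac{\delta\|\D y_n\|^2}{\lambda_n}+\cO(\varepsilon_nM_n).
\]
Now \eqref{Hdesc} follows from \eqref{loc2} and $\alpha^2\le4\delta$. Finally, use $E_n\ge0$ and minimize over $p_n$ in the definition of $H_n$:
\[
4\lambda_nH_n\ge2\Big(1-\frac\kappa{1+\delta}\Big)\|v_n\|^2=\frac{1+4\delta}{1+\delta}\|v_n\|^2\ge4\delta\|v_n\|^2\ge\alpha^2\|v_n\|^2.\qedhere
\]
\end{proof}

Let $V_n=F_n+H_n$. Adding \eqref{Fdesc} and \eqref{Hdesc}, we obtain a constant $C$ such that
\begin{equation}\label{main}
V_n-V_{n-1}+P(x_n)+\lr{\eta_n,v_n}+\frac{\|e_n\|^2}{4\lambda_n}+R_n\le C\varepsilon_nM_n,\qquad n\ge2.
\end{equation}
This does not yet bound the iterates. The energy $V_n$ contains the indefinite term $\frac12\lr{K^*v_n,\D x_{n+1}}$, and \eqref{local} says nothing about $K^*v_n$. We obtain boundedness by combining two consecutive energies.

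\begin{lem}\label{lem_bdd}
Under \eqref{range}, the sequence $\{(x_n,y_n)\}$ is bounded.
\end{lem}
\begin{proof}
Take $(\bar x,\bar y)\in\cS$, so that $P(x_n)\ge0$ and $\lr{\eta_n,v_n}\ge D(y_n)\ge0$. Let $\epsilon>0$ be a number depending only on $\alpha$, to be fixed at the end. For integers $n_0\ge2$ and $N\ge n_0+2$, put
\[
B=4|V_{n_0-1}|+\epsilon M_N.
\]
Let $n_0<n\le N$. Sum \eqref{main} from $n_0$ to $n$, keep only the last two of the terms $\|e_k\|^2/(4\lambda_k)$, and apply \eqref{Flow} and \eqref{Hlow}. The errors total at most $\big(4C\sum_{k\ge n_0}\varepsilon_k+o(1)\big)M_N$. So if $n_0$ is large enough, independently of $N$, then
\begin{equation}\label{A}
2\|u_{n+1}\|^2-\|\D x_{n+1}\|^2+2\lr{e_n,\D x_{n+1}}+\alpha^2\|v_n\|^2+\|e_n\|^2+\|e_{n-1}\|^2\le B.
\end{equation}
By \eqref{local} and $\|\D y_n\|^2\le2\|v_n\|^2+2\|v_{n-1}\|^2$, we may also require of $n_0$ that, for the same $n$,
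\begin{equation}\label{Bq}
\tfrac12\|e_n-\D x_{n+1}+\D x_n\|^2=\tfrac12\lambda_n^2\|\D w_n\|^2\le\alpha^2\big(\|v_n\|^2+\|v_{n-1}\|^2\big)+B.
\end{equation}

Now let $n_0+2\le n\le N$ and $s=\D x_{n+1}+\D x_n=u_{n+1}-u_{n-1}$. Add \eqref{A} at $n$, \eqref{A} at $n-1$, and \eqref{Bq}. The dual terms cancel. After dropping $\|e_{n-2}\|^2$ we are left with
\[
2\|u_{n+1}\|^2+2\|u_n\|^2-\tfrac12\|s\|^2+\Big(\tfrac32\|e_n\|^2+\lr{e_n,s}\Big)+\Big(2\|e_{n-1}\|^2+2\lr{e_{n-1},\D x_n}\Big)\le3B.
\]
The two brackets are at least $-\frac16\|s\|^2$ and $-\frac12\|\D x_n\|^2$, respectively. Therefore
\[
Q_n:=24\|u_{n+1}\|^2+24\|u_n\|^2-8\|u_{n+1}-u_{n-1}\|^2-6\|u_n-u_{n-1}\|^2\le36B.
\]
Define $W_n=7\|u_{n+1}\|^2-6\lr{u_{n+1},u_n}+22\|u_n\|^2$, so that
\[
4\big(\|u_{n+1}\|^2+\|u_n\|^2\big)\le W_n\le25\big(\|u_{n+1}\|^2+\|u_n\|^2\big).
\]
With $s'=u_{n+1}+u_{n-1}$, direct expansion shows that
\[
Q_n=W_n-W_{n-1}+\|u_{n+1}\|^2+\|u_n\|^2+\Big(8\|s'\|^2+6\lr{s',u_n}+2\|u_n\|^2\Big).
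\]
The last bracket is nonnegative, hence $\frac{26}{25}W_n\le W_{n-1}+36B$. By induction,
\[
W_n\le T:=W_{n_0+1}+900B,\qquad n_0<n\le N.
\]
For these $n$ we get $\|u_{n+1}\|^2\le T/4$ and, from \eqref{A},
\[
\alpha^2\|v_n\|^2\le B+2\|\D x_{n+1}\|^2\le B+T.
\]
Consequently
\[
M_N\le M_{n_0}+\frac T4+\frac{B+T}{\alpha^2}=c_0+\Big(225+\frac{901}{\alpha^2}\Big)\epsilon M_N,
\]
where $c_0$ does not depend on $N$. The choice $\epsilon=\frac12(225+901/\alpha^2)^{-1}$ gives $M_N\le2c_0$ for all $N$.
\end{proof}

\begin{thm}\label{thm1}
Let $(\delta,\alpha)$ satisfy \eqref{range}. Then the sequence $\{(x_n,y_n)\}$ generated by Algorithm~\ref{algo1} converges weakly to a saddle point of \eqref{saddle}. In particular, it converges in norm if $X$ and $Y$ are finite-dimensional.
\end{thm}
\begin{proof}
Take $(\bar x,\bar y)\in\cS$. By Lemma~\ref{lem_bdd}, $\{M_n\}$ is bounded. Since $P\ge0$ and $E_n\ge0$, the sequence $\{V_n\}$ is bounded below. Fact~\ref{f_seq} and \eqref{main} show that $\{V_n\}$ converges and
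\begin{equation}\label{lim}
P(x_n)\to0,\qquad\lr{\eta_n,v_n}\to0,\qquad e_n\to0,\qquad R_n\to0.
\end{equation}

If $\delta\ge1/2$, then $R_n\to0$ means that $\D y_n\to0$. If $\delta<1/2$, it means that $\D p_n\to0$. In that case $\D y_n-p_n=(\lambda_n-1)p_n+\delta\lambda_n\D p_n\to0$, so $\D y_{n+1}-\D y_n\to0$. Fact~\ref{f_diff} again gives $\D y_n\to0$, and hence $p_n\to0$. Moreover $0\le q_n\le\lr{\eta_n,v_n}\to0$, so $E_n\to0$ by \eqref{avg}.

In both cases $\D w_n=K^*\D y_n\to0$. Together with $e_n\to0$ this gives $\D x_{n+1}-\D x_n\to0$, and so $\D x_n\to0$ by Fact~\ref{f_diff}. It follows that
\[
V_n-\tfrac12\big(\|x_n-\bar x\|^2+\|y_n-\bar y\|^2\big)\to0.
\]
Thus the distance from $(x_n,y_n)$ to each point of $\cS$ converges.

Now let the reference point be arbitrary. By \eqref{sub} and \eqref{q},
\begin{align*}
P(x_n)+D(y_n)&\le\lr{\xi_n,u_n}+\lr{\eta_n,v_n}\\
&=-\frac{\lr{\D x_n,u_n}}{\lambda_{n-1}}-\frac{\lr{\D y_n,v_n}}{\lambda_n}+\lr{\D w_n,u_n}+\delta\lr{\D x_n,w_n}\to0.
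\end{align*}
Let $(x^*,y^*)$ be a weak sequential cluster point of the iterates. Since $P$ and $D$ are weakly l.s.c., $P(x^*)+D(y^*)\le0$. By \eqref{gap}, $\cL(x^*,\bar y)\le\cL(\bar x,y^*)$ for all $(\bar x,\bar y)\in\dom g\times\dom f^*$, which means that $(x^*,y^*)\in\cS$. Fact~\ref{f_opial} completes the proof.
\end{proof}

\subsection{Ergodic Convergence Rate}

The rate in \cite{CL} is for the gap \eqref{gap} at a fixed saddle point. Because \eqref{main} holds for every reference point, we can bound the gap at all test points simultaneously.

\begin{thm}\label{thm2}
Let $(\delta,\alpha)$ satisfy \eqref{range}, let $\{(x_n,y_n)\}$ be generated by Algorithm~\ref{algo1}, and put
\[
X_N=\frac1N\sum_{n=1}^Nx_n,\qquad Y_N=\frac1N\sum_{n=1}^Ny_n.
\]
There is a constant $C_1$ such that, for all $N\ge1$ and all $(x,y)\in\dom g\times\dom f^*$,
\[
\cL(X_N,y)-\cL(x,Y_N)\le\frac{C_1\big(1+\|x\|^2+\|y\|^2\big)}N.
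\]
\end{thm}
\begin{proof}
For a reference point in $\cS$, \eqref{lim} gives $P(x_n)\to0$ and $D(y_n)\to0$. As the iterates are bounded, the sequences $\{g(x_n)\}_{n\ge1}$ and $\{f^*(y_n)\}_{n\ge1}$ are bounded.

Now take $(x,y)$ as the reference point and let $\omega=1+\|x\|^2+\|y\|^2$. All the following estimates are uniform in the indices and in $(x,y)$. We have $M_n=\cO(\omega)$, so the quadratic terms of $V_n$ are $\cO(\omega)$. For $j,k\ge1$,
\begin{align*}
P(x_k)-P(x_j)&=g(x_k)-g(x_j)+\lr{K^*y,x_k-x_j}=\cO(\omega),\\
q_k-q_1&=\lr{\eta_k,v_k}-\lr{\eta_1,v_1}-f^*(y_k)+f^*(y_1)+\lr{Kx,y_k-y_1}=\cO(\omega).
\end{align*}
The second line implies $E_N-E_1=\cO(\omega)$. Hence $V_1-V_N=\cO(\omega)$. Summing \eqref{main} and using $D(y_n)\le\lr{\eta_n,v_n}$, we get
\[
\sum_{n=2}^N\big(P(x_n)+D(y_n)\big)\le V_1-V_N+C\sum_{n=2}^N\varepsilon_nM_n=\cO(\omega).
\]
Also $P(x_1)+D(y_1)\le\lr{\xi_1,u_1}+\lr{\eta_1,v_1}=\cO(\omega)$. The claim follows from the convexity of $P$ and $D$ and from \eqref{gap}.
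\end{proof}

\begin{rem}
If $f$ is Lipschitz continuous, then $\dom f^*$ is bounded. Take for $x$ the primal part of a saddle point, and take the supremum over $y$. This shows that $f(KX_N)+g(X_N)$ exceeds the optimal value of \eqref{primal} by $\cO(1/N)$.
\end{rem}

\section{Sharpness of the Range of Parameters}\label{sec_sharp}

A pair of positive numbers violates \eqref{range} exactly when $\alpha^2\ge4/(1+2\delta)$ or $\alpha^2>4\delta$. The first case is covered by the scalar example of \cite[Section 7]{BUG}. For the second we couple two periodic motions. The first has a large singular value and almost no dual displacement. The second varies slowly and supplies the dual displacement that lets the step size pass the test \eqref{local}. The idea of making a symmetric cycle consistent with projection onto its convex hull is similar to that used for the heavy-ball method in \cite{GTD}.

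\begin{thm}\label{thm3}
Let $\delta,\alpha>0$ violate \eqref{range}, let $\beta,\lambda_0>0$, and let $\phi_n\equiv1$. There exist a finite-dimensional problem \eqref{saddle} with $g=0$ and $\cS\ne\emptyset$, and a starting point, for which Algorithm~\ref{algo1} keeps $\lambda_n=\lambda_0$ and generates a nonconstant periodic sequence.
\end{thm}
\begin{proof}
By the rescaling \eqref{scale}, which is reversible, we may take $\beta=\lambda_0=1$. It suffices to find a nonconstant periodic orbit of Step 1 with unit step sizes such that
\begin{equation}\label{pass}
\|K^*\D y_n\|\le\alpha\|\D y_n\|\qquad\text{for all }n,
\end{equation}
since \eqref{rule} then never changes the step size.

\emph{Case $\alpha^2\ge4/(1+2\delta)$.} Let $X=Y=\R$, $g=f^*=0$ and $K=2/\sqrt{1+2\delta}\le\alpha$. Then $x_n=(-1)^n$, $y_n=2(-1)^n/K$ is such an orbit, and $(0,0)\in\cS$.

\emph{Case $\alpha^2>4\delta$.} Choose $r<1$ so close to $1$ that
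\begin{equation}\label{r}
r\ge\frac\delta{2+\delta},\qquad2\delta(3-r)+2(1-r)<\alpha^2,
\end{equation}
and put $\gamma=\sqrt{(1-r)/\delta}$. The construction has two further parameters: a large integer $m$, and then a large number $t$.

Let $Z\subset\R^m$ be the subspace of vectors whose coordinates sum to zero, and let $U$ be the cyclic shift on $Z$. Then $U$ is orthogonal, $U^m=I$, $\sum_{k=0}^{m-1}U^k=0$, and $I-U^{-1}$ is invertible. Let $c$ be the projection of $\sqrt{1-r^2}\,(1,r,\dots,r^{m-1})$ onto $Z$. For $n\in\mathbb Z$ put
\[
c_n=U^nc,\qquad d_n=(I-U^{-1})^{-1}c_n,
\]
so that $d_n=U^nd_0$ and $d_n-d_{n-1}=c_n$. The function $\rho(k)=\lr{c_n,c_{n+k}}$ is independent of $n$, even and $m$-periodic. For $0\le k\le m$,
\[
\rho(k)=r^k\big(1-r^{2(m-k)}\big)+r^{m-k}\big(1-r^{2k}\big)-\frac{(1+r)(1-r^m)^2}{m(1-r)}.
\]
In particular, as $m\to\infty$,
\begin{equation}\label{rho}
\rho(k)=r^{|k|}+\cO(1/m)\qquad\text{uniformly for }|k|\le m/2+2.
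\end{equation}

Take $X=Y=Z\times Z$ and define
\[
K(x',x'')=\big(tx',\,(I-U^{-1})x''\big),\qquad
x_n=(c_n,\,\gamma d_n),\qquad y_n=\Big(\frac{c_n-c_{n+1}}t,\,\gamma d_n\Big).
\]
Let $g=0$, and let $f^*$ be the indicator function of $\Omega=\conv\{y_0,\dots,y_{m-1}\}$. Since $\sum_{k=0}^{m-1}y_k=0$, we have $0\in\Omega$, so $(0,0)\in\cS$. The sequence $\{(x_n,y_n)\}$ is periodic and nonconstant. We check the primal step, the test \eqref{pass} and the dual step.

\emph{Primal step.} Since $K^*(y',y'')=(ty',(I-U)y'')$, we have $K^*y_n=x_n-x_{n+1}$, as required.

\emph{The test.} By \eqref{rho} and $1-r=\delta\gamma^2$,
\begin{align*}
\|K^*\D y_n\|^2&=\|c_{n+1}-2c_n+c_{n-1}\|^2+\gamma^2\|c_{n+1}-c_n\|^2\\
&=2(1-r)(3-r)+2\gamma^2(1-r)+\cO(1/m)\\
&=\gamma^2\big(2\delta(3-r)+2(1-r)\big)+\cO(1/m),
\end{align*}
whereas $\|\D y_n\|^2\ge\gamma^2\rho(0)=\gamma^2+\cO(1/m)$. By \eqref{r}, inequality \eqref{pass} holds for all large $m$ and all $t>0$.

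\emph{Dual step.} We must show that $y_n$ is the projection of $y_{n-1}+Kz_n$ onto $\Omega$. Equivalently, $\eta_n=y_{n-1}-y_n+Kz_n$ must satisfy $\lr{\eta_n,y_k}\le\lr{\eta_n,y_n}$ for all $k$. By shift invariance it suffices to consider $n=0$ and $|k|\le m/2$. We have
\[
\eta_0=\Big(t\big((1+\delta)c_0-\delta c_{-1}\big)+\frac{c_1-2c_0+c_{-1}}t,\ \ \gamma\delta(c_0-c_{-1})\Big)
\]
and $\lr{c_0-c_{-1},d_k}=\lr{c_0,d_k-d_{k+1}}=-\rho(k+1)$. Hence
\begin{equation}\label{pair}
\lr{\eta_0,y_k}=(1+\delta)\big(\rho(k)-\rho(k+1)\big)-\delta\big(\rho(k+1)-\rho(k+2)\big)-(1-r)\rho(k+1)+\cO(t^{-2}).
\end{equation}
By \eqref{rho}, the right-hand side equals $\Phi(k)+\cO(1/m)+\cO(t^{-2})$, uniformly in $|k|\le m/2$, where
\[
\Phi(k)=\begin{cases}
(1+\delta)(1-r)^2r^k,&k\ge0,\\
-2(1+\delta)(1-r),&k=-1,\\
-(1-r)r^{-k-2}\big((2+\delta)r-\delta\big),&k\le-2.
\end{cases}
\]
By \eqref{r}, $\Phi(k)\le0$ for $k<0$. Thus
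\[
\Phi(0)-\Phi(k)\ge(1+\delta)(1-r)^3>0\qquad\text{for every }k\ne0.
\]
This margin is independent of $m$ and $t$. For large $m$ and $t$, the expression \eqref{pair} is therefore maximal at $k=0$, which completes the proof.
\end{proof}

Theorems~\ref{thm1} and~\ref{thm3} together give the announced characterization.

\begin{cor}\label{cor}
Fix $\delta,\alpha,\beta,\lambda_0>0$ and $\phi_n\equiv1$. Algorithm~\ref{algo1} converges weakly to a saddle point, for every problem \eqref{saddle} with $\cS\neq\emptyset$ and every starting point, if and only if
\[
\alpha^2\le4\delta\qquad\text{and}\qquad\alpha^2<\frac4{1+2\delta}.
\]
The same equivalence holds within the class of finite-dimensional problems.
\end{cor}

\begin{rem}
The correction of \cite{CL} cannot enlarge this range. It accepts a step whenever $\zeta_{n+1}\le\min\{\mu\zeta_0,\nu\zeta_n\}$, where $\zeta_n=\|\D x_n\|$ for $n\ge1$, $\zeta_0\ge\zeta_1$ and $\mu\ge\nu>1$. Along both orbits above, $\|\D x_n\|$ is constant, so the correction is never activated.
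\end{rem}

\begin{rem}\label{rem_sep}
The bound in \eqref{upad} exceeds $4\delta$ exactly when $1+\delta-9\delta^2+4\delta^3>0$. This polynomial is concave on $[0,2/5]$ and positive at both endpoints. So for each $0<\delta\le2/5$ there are values of $\alpha$ with the following two properties. Constant step sizes with $\sqrt{\tau\sigma}\,L\le\alpha$ always give convergence, by \cite{U}. Constant step sizes that satisfy $\sqrt{\tau\sigma}\,\|K^*\D y_n\|\le\alpha\|\D y_n\|$ at every iteration may cycle, by Theorem~\ref{thm3}. For $\delta>1/2$, in contrast, the local and the global condition have the same threshold.
\end{rem}

\section{Conclusions}\label{sec_con}

The primal-dual algorithm with predicted step sizes needs no correction, and every positive extrapolation parameter can be used. Its exact range of convergence is \eqref{range}. The threshold for $\alpha$ increases as $2\sqrt\delta$ up to $\sqrt2$ at $\delta=1/2$ and then decreases as $2/\sqrt{1+2\delta}$. The threshold value itself is admissible precisely when $\delta<1/2$. The ergodic rate $\cO(1/N)$ holds throughout the range.

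Our analysis relies on the finite total variation \eqref{bv} of the step sizes. It does not cover the linesearch of \cite{MP}, where the steps may grow at every iteration, or the accelerated method of \cite{CL}, where they tend to zero. We do not know the best constants for those two schemes.

\end{document}
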